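# How Much Regularization Does Optimistic Planning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAVI-UCB algorithm of Moulin and Neu (2023) uses KL regularization to plan with Bellman updates that need not be monotone or contractive. Its guarantee requires the step size $\eta$ to shrink with the number of iterations $K$. We ask what happens when $\eta$ is held fixed. For every $\eta$, we show that the regret is at most a constant multiple of the errors seen by the played policies, plus a term independent of $K$. The best constant is governed by $\kappa=\eta/(1-\gamma)^2$. It is $e^{\Theta(\kappa)}$ for errors bounded by one, and lies between $e^{\Omega(\kappa)}$ and $e^{O(\kappa\log^2(2+\kappa))}$ in general. At the critical scale $\eta\asymp(1-\gamma)^2$, the optimization error of the algorithm improves from order $K^{-1/2}$ to $K^{-1}$. We also determine, up to constants, the worst-case regret of the exact iteration against adversarial rewards at every step size.

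## 1 Introduction

Optimistic exploration rests on one inequality: the regret is at most the sum of the exploration bonuses collected by the policies actually played. In finite-horizon problems it follows by backward induction. In discounted problems with function approximation it is harder to obtain, because the estimated Bellman operator may be neither monotone nor contractive.

Moulin and Neu (2023) obtained an approximate version by regularizing value iteration. With $H=1/(1-\gamma)$, their Lemma 4.3 bounds the regret of $K$ iterations by

$$
2\sum_{k=1}^K\langle\mu^{\pi_k},\mathrm{CB}_k\rangle+\frac{\log|\mathcal A|}{\eta}+\frac{\eta H^3K}{2}+2H .
$$

The third term pays for the movement of the policy. It forces $\eta\propto K^{-1/2}$ and leaves an optimization cost of order $\sqrt{H^3K\log|\mathcal A|}$. They observe that the exact iteration converges faster, and attribute this to monotonicity. The variant of Moulin, Neu and Viano (2025) also has an optimization cost of order $\sqrt K$.

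At a fixed step size, this bound permits linear regret even if the played policies collect almost no bonus. There is a plausible mechanism for such a failure. An error made far from the initial state moves toward it by one transition per iteration. It can therefore enter while the current policy avoids its location, and mislead the policy much later. We ask by what factor regularized value iteration can amplify the errors that its own policies see.

We prove that this factor is finite for every $\eta$, whatever the number of states and actions, and essentially exponential in $\eta H^2$. In particular, $\eta=1/(36H^2)$ gives a total optimization cost of $O(H^2\log(2|\mathcal A|))$ for all $K$ at once. Optimization error $\varepsilon$ is then reached after order $H^2\log|\mathcal A|/\varepsilon$ backups, compared with the previous $H^3\log|\mathcal A|/\varepsilon^2$.

Sections 2 and 3 set up the problem, Section 4 proves the main result, and Section 5 applies it. Section 6 discusses earlier work and what remains open.

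**Notation.** We write $(\pi f)(x)=\sum_a\pi(a|x)f(x,a)$ and regard functions of $x$ as functions of $(x,a)$. The letters $C,c$ denote positive absolute constants that may change between lines. The Hellinger distance is given by $h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2\le \mathrm{KL}(p\|p')$. Since $p\le 2p'+2(\sqrt p-\sqrt{p'})^2$, every $f\ge0$ satisfies

$$
\langle p,f\rangle\le2\langle p',f\rangle+2\|f\|_\infty h^2(p,p'). \tag{1}
$$

## 2 Preliminaries

Consider a finite MDP with action set $\mathcal A$, kernel $P$, reward $r\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. A stationary policy $\pi$ has normalized state and state-action occupancy measures $\nu^\pi$ and $\mu^\pi$. They satisfy the flow equation $\nu^\pi=(1-\gamma)\rho+\gamma P^{\mathsf T}\mu^\pi$. We set $\mathcal H(\pi\|\pi')=\langle\nu^\pi,\mathrm{KL}(\pi\|\pi')\rangle$.

Let $\pi^*$ be an optimal policy, with value $V^*$ and occupancy measure $\mu^*$. The gap $\Delta=V^*-r-\gamma PV^*$ lies in $[0,H]$, and $\langle\mu^*-\mu^\pi,r\rangle=\langle\mu^\pi,\Delta\rangle$. By telescoping, from any state-action pair and under any policy, stationary or not,

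$$
\mathbb E\sum_{t\ge0}\gamma^t\Delta(x_t,a_t)\le H. \tag{2}
$$

Let $\tau$ be independent of the trajectory, with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. For functions $f_t$ of the trajectory, $\mathbb E\sum_{t\le\tau}f_t=H\,\mathbb Ef_\tau$. The *stopped path* is $\omega=(x_0,a_0,\dots,x_\tau,a_\tau)$, and its length is $|\omega|=\tau$.

## 3 Algorithm

A *run* starts from $V_1=0$ and a policy $\pi_1$ with full support. In iteration $k\ge1$ it receives any function $Q_{k+1}$ with values in $[0,H]$ whose *error*

$$e_k=Q_{k+1}-r-\gamma PV_k$$

is nonnegative. It then sets

$$
V_{k+1}=\tfrac1\eta\log\big(\pi_ke^{\eta Q_{k+1}}\big),\qquad \pi_{k+1}(a|x)=\pi_k(a|x)\,e^{\eta(Q_{k+1}(x,a)-V_{k+1}(x))}. \tag{3}
$$

RAVI-UCB takes $Q_{k+1}$ to be $r+\mathrm{CB}_k+\gamma\widehat P_kV_k$ clipped to $[0,H]$. Its bonuses are *valid* if $\gamma|(P-\widehat P_k)V_k|\le\mathrm{CB}_k$, in which case $0\le e_k\le2\mathrm{CB}_k$ (Moulin and Neu, 2023, Lemma 4.2). Conversely, every run arises from the valid choice $\widehat P_k=P$, $\mathrm{CB}_k=e_k$. Runs are thus exactly the executions of RAVI-UCB with valid bonuses.

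Write $\mu_k=\mu^{\pi_k}$, $\nu_k=\nu^{\pi_k}$, and

$$
R_K=\sum_{k=1}^K\langle\mu^*-\mu_k,r\rangle,\quad \mathcal E_K=\sum_{k=1}^K\langle\mu_k,e_k\rangle,\quad \kappa=\eta H^2,\quad \Gamma=\frac{\mathcal H(\pi^*\|\pi_1)}\eta+H .
$$

The **amplification factor** $\mathrm{Amp}(\eta,\gamma)$ is the infimum of all $\alpha$ such that $\sup_K(R_K-\alpha\mathcal E_K)<\infty$ for every run with step size $\eta$ in every finite MDP with discount $\gamma$. We define $\mathrm{Amp}_1$ in the same way, using only runs with $e_k\le1$.

## 4 Main Result & Analysis

**Theorem 4.1.** For all $\gamma\ge1/2$ and $\eta>0$,

$$
\frac\kappa{32}\le\log\mathrm{Amp}_1(\eta,\gamma)\le C\kappa,\qquad \frac\kappa{32}\le\log\mathrm{Amp}(\eta,\gamma)\le C\kappa\log^2(2+\kappa).
$$

The upper bounds come from the following finite-time statement.

**Theorem 4.2.** For every $\gamma\in(0,1)$, every run and every $K$:

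- **(a)** If $\kappa\le1/24$, then $(1-12\kappa)R_K\le(1+12\kappa)\mathcal E_K+\Gamma+3H$.
- **(b)** If all $e_k\le1$, then $R_K\le C(1+\kappa)^2(e^{8\kappa}\mathcal E_K+\Gamma)$.
- **(c)** In all cases, $R_K\le Ce^{C\kappa\log^2(2+\kappa)}\mathcal E_K+C(1+\kappa)^2\Gamma$.

For (a), we bound the movement of the policy by the regret and the errors themselves. That argument stops working when $\kappa$ is large. For (b) and (c), we follow the errors along the nonstationary policy that carries them to the initial state, and then change measure to the policies that were played.

### 4.1 Small Step Sizes

The lemmas of this subsection use only (3) and $Q_{k+1}\in[0,H]$. Fix a state function $v$ with values in $[0,H]$, and set

$$
W_k=V_k-v,\quad q_k=Q_{k+1}-v,\quad u_k=q_k-\gamma PW_k,\quad w_k=(1-\gamma)\langle\rho,W_k\rangle .
$$

Then $|W_k|,|q_k|\le H$, and (3) holds with $(q_k,W_{k+1})$ in place of $(Q_{k+1},V_{k+1})$. The first lemma is the average-optimism argument of Moulin and Neu.

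**Lemma 4.3.** For every policy $\pi$ and every $n$, $\ \sum_{k=1}^n(\langle\mu^\pi,u_k\rangle-w_k)\le\mathcal H(\pi\|\pi_1)/\eta+H$.

*Proof.* By the flow equation, the $k$th term is $\langle\mu^\pi,Q_{k+1}-V_k\rangle$. By (3), the sum is $\frac1\eta\langle\mu^\pi,\log(\pi_{n+1}/\pi_1)\rangle+\langle\nu^\pi,V_{n+1}\rangle$. The first inner product equals $\mathcal H(\pi\|\pi_1)-\mathcal H(\pi\|\pi_{n+1})$. ∎

Equation (3) also gives, in every state,

$$
\mathrm{KL}(\pi_k\|\pi_{k+1})=\eta(W_{k+1}-\pi_kq_k),\qquad \mathrm{KL}(\pi_{k+1}\|\pi_k)=\eta(\pi_{k+1}q_k-W_{k+1}). \tag{4}
$$

Each divergence is the centered log-moment generating function of $\pm\eta q_k$ under its first argument. By Hoeffding's lemma it is at most $\eta^2H^2/8$. If $\eta H\le1$, it is also at most $\eta^2$ times the variance of $q_k$ under that argument, since $e^y\le1+y+y^2$ for $y\le1$.

For any policy $p$, combining $q_k^2-(\gamma PW_k)^2\le2H|u_k|$ with $(PW_k)^2\le PW_k^2$ gives

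$$
\mathrm{Var}_p(q_k)+W_{k+1}^2\le\gamma^2pPW_k^2+2H\,p|u_k|+2H|W_{k+1}-pq_k|. \tag{5}
$$

Define $S_k=\langle\nu_k,\mathrm{Var}_{\pi_k}(q_k)\rangle$, $M_k=\langle\nu_k,W_k^2\rangle$ and $U_k=\langle\mu_k,|u_k|\rangle$. Let $\mathsf P_k$ be the law of the stopped path under $\pi_k$.

**Lemma 4.4.** If $\eta H\le1$, then $h^2(\mathsf P_k,\mathsf P_{k+1})\le\eta^2HS_k$, and

$$
\langle\nu_{k+1}-\nu_k,W_{k+1}\rangle\le\eta H\,(2S_k+M_{k+1}/H), \tag{6}
$$

$$
(1-2\eta H)S_k+M_{k+1}\le\gamma M_k+2HU_k+2\kappa\sqrt{S_kM_{k+1}/H}. \tag{7}
$$

*Proof.* The chain rule gives $\mathrm{KL}(\mathsf P_k\|\mathsf P_{k+1})=H\mathcal H(\pi_k\|\pi_{k+1})\le\eta^2HS_k$. This also bounds $h^2(\nu_k,\nu_{k+1})$, because $\nu_k$ is the law of $x_\tau$ under $\mathsf P_k$.

Put $\delta=\sqrt{\nu_{k+1}}-\sqrt{\nu_k}$, so that $\nu_{k+1}-\nu_k=2\delta\sqrt{\nu_{k+1}}-\delta^2$. By Cauchy–Schwarz,

$$
\langle\nu_{k+1}-\nu_k,W_{k+1}\rangle\le2\eta\sqrt{HS_kM_{k+1}}+\eta^2H^2S_k,
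$$

$$
\langle\nu_{k+1}-\nu_k,W_{k+1}^2\rangle\le2\eta H\sqrt{HS_kM_{k+1}}.
$$

The first inequality implies (6). For (7), integrate (5) with $p=\pi_k$ against $\nu_k$, use (4) and $\gamma P^{\mathsf T}\mu_k\le\nu_k$, and add the second inequality. ∎

**Lemma 4.5.** If $\kappa\le1/8$, then for every policy $\pi$,

$$
\sum_{k=1}^K\langle\mu^\pi-\mu_k,u_k\rangle\le\frac{\mathcal H(\pi\|\pi_1)}\eta+4H+12\kappa\sum_{k=1}^KU_k .
$$

*Proof.* Let $U=\sum_{k=1}^KU_k$. Bound the last term of (7) by $\kappa(S_k+M_{k+1}/H)$ and sum over $k$. Since $\eta H\le\kappa$ and $M_1\le H^2$, we get

$$\sum_{k=1}^K(S_k+M_{k+1}/H)\le2H(H+2U).$$

The flow equation, (4) and (6) give

$$
\begin{aligned}
w_k-\langle\mu_k,u_k\rangle&=\langle\nu_k,W_k-\pi_kq_k\rangle\le\langle\nu_k,W_k-W_{k+1}\rangle+\eta S_k\\
&\le\langle\nu_k,W_k\rangle-\langle\nu_{k+1},W_{k+1}\rangle+3\eta H(S_k+M_{k+1}/H).
\end{aligned}
$$

The sum over $k$ is at most $2H+6\kappa(H+2U)\le3H+12\kappa U$. Adding Lemma 4.3 finishes the proof. ∎

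*Proof of Theorem 4.2(a).* Take $v=V^*$ and $\pi=\pi^*$. Then $u_k=e_k-\Delta$ and $\langle\mu^*,u_k\rangle\ge0$. The left side of Lemma 4.5 is at least $R_K-\mathcal E_K$, while $U\le R_K+\mathcal E_K$. ∎

### 4.2 Replaying the Policies Backward

Keep $v=V^*$, fix $K$, and write $\mathcal E=\mathcal E_K$. To avoid boundary terms, we extend the first $K$ iterations to all $k\in\mathbb Z$. For $k>K$ we continue with $e_k=0$. For $k\le0$ we set $\pi_k=\pi_1$, $W_k=0$ and $e_k=0$. Let $\Delta_k=\Delta$ for $k\ge1$, $\Delta_0=V^*$, and $\Delta_k=0$ for $k<0$.

With $u_k=e_k-\Delta_k$ and $q_k=u_k+\gamma PW_k$, the update (3) holds for $(q_k,W_{k+1})$ at every integer $k$. Hence so do (4)–(7). Lemma 4.3 gives

$$
\sum_{k\le n}w_k\ge-\Gamma\quad\text{for all }n. \tag{8}
$$

The *backward trajectory with clock $k$* starts from $\rho$ and draws $a_t\sim\pi_{k-t}(\cdot|x_t)$. Write $\mathbb P_k,\mathbb E_k$ for its law and expectation. For a lag $l\ge1$, define the following sums over $k\in\mathbb Z$:

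$$
Z_l=\sum_k\mathbb E_k\,e_{k-\tau-l}(x_\tau,a_\tau),\qquad G=\sum_k\mathbb E_k\,\Delta_{k-\tau-1}(x_\tau,a_\tau),
$$

$$
D_l=\sum_k\mathbb E_k\,\mathrm{KL}(\pi_{k-\tau}\|\pi_{k-\tau-l})(x_\tau).
$$

Each $Z_l$ is at most $KH$, so $\Theta:=Z_1+\Gamma$ is finite.

**Lemma 4.6.** We have $G+D_1/\eta\le\Theta$ and $D_l\le\eta\sum_{n=1}^l(Z_n+\Gamma)$.

*Proof.* For each $n\ge1$, telescoping over the possible values of $\tau$ gives

$$
\mathbb E_k(q_{k-\tau-n}-W_{k-\tau-n+1})(x_\tau,a_\tau)=\mathbb E_k\,u_{k-\tau-n}(x_\tau,a_\tau)-w_{k-n+1}.
$$

Summed over $n=1,\dots,l$, the left side is $\frac1\eta\mathbb E_k\mathrm{KL}(\pi_{k-\tau}\|\pi_{k-\tau-l})(x_\tau)$. Sum over $k\le k_0$, apply (8), move the nonnegative gap terms to the left, and let $k_0\to\infty$. ∎

Let $\mathsf B_j(\omega)$ be the probability of the stopped path $\omega$ under $\mathbb P_{j+|\omega|}$. This is a probability distribution, under which the last action is drawn from $\pi_j$. For $f\ge0$, reindexing gives $\sum_k\mathbb E_kf(k-\tau,\omega)=\sum_j\langle\mathsf B_j,f(j,\cdot)\rangle$.

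The next lemma, proved in Appendix A.1, reduces the problem to bounding $\Theta$.

**Lemma 4.7.** For every $\eta>0$:

- **(i)** $\sum_jh^2(\mathsf B_j,\mathsf P_j)\le16\kappa^2\Theta$.
- **(ii)** $R_K\le\sum_{j\ge1}\langle\mu_j,\Delta\rangle\le C(1+\kappa)^2\Theta$.
- **(iii)** $\sum_jh^2(\mathsf P_j,\mathsf P_{j+1})\le C(1+\kappa)^6(\mathcal E+\Theta)/H^2$.

*Proof of Theorem 4.2(b).* For $f\in[0,1]$ and $\alpha>0$, the Donsker–Varadhan inequality implies

$$\alpha\langle p,f\rangle\le \mathrm{KL}(p\|p')+(e^\alpha-1)\langle p',f\rangle.$$

Apply it to $f=e_{k-t-l}(x_t,a_t)$, where $p$ and $p'$ are the laws of $(x_0,\dots,a_t)$ under $\mathbb P_k$ and under the stationary policy $\pi_{k-t-l}$. Then

$$\mathrm{KL}(p\|p')=\sum_{i\le t}\mathbb E_k\mathrm{KL}(\pi_{k-i}\|\pi_{k-t-l})(x_i),$$

and the $i$th term has lag $l+t-i$. Multiply by $(1-\gamma)\gamma^t$, sum over $k$ and $t$, and group the terms by $m=t-i$:

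$$
Z_l\le e^\alpha\mathcal E+\frac1\alpha\sum_{m\ge0}\gamma^mD_{l+m}.
$$

Let $\Phi=\sup_{l\ge1}\gamma^{(l-1)/2}(Z_l+\Gamma)$, which is finite and at least $\Theta$. Since $1/(1-\sqrt\gamma)\le2H$, Lemma 4.6 gives $D_l\le2\eta H\Phi\gamma^{-(l-1)/2}$. Therefore $\sum_m\gamma^mD_{l+m}\le4\kappa\Phi\gamma^{-(l-1)/2}$. Choosing $\alpha=8\kappa$ yields $\Phi\le e^{8\kappa}\mathcal E+\Gamma+\Phi/2$. Now apply Lemma 4.7(ii). ∎

### 4.3 Large Errors

General errors can be as large as $H$, and rescaling the last proof would put $\kappa H$ in the exponent. We avoid this loss by controlling likelihood ratios along whole trajectories. Under $\mathbb P_k$, let

$$
\ell_t(j)=\log\frac{\pi_{k-t}(a_t|x_t)}{\pi_j(a_t|x_t)},\qquad \Lambda_t(j)=\sum_{i=0}^t\ell_i(j),\qquad\Lambda_{-1}(j)=0 .
$$

By (3), $|\ell_t(j)|\le\eta H|k-t-j|$. Fix $\lambda\ge2$ and put $L=\lceil\lambda H\rceil$, so that $\gamma^L\le e^{-\lambda}\le1/4$ and $2\le L\le2\lambda H$.

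Let $\sigma$ be the first $t\ge0$ at which $\Lambda_t(j)>\log16$ for some $j$ with $|j-(k-t)|\le2L$. The following lemmas show that this deviation is rare, and that the ratios usually stay moderate for some time after it. They are proved in Appendices A.2 and A.3.

**Lemma 4.8.** $\sum_k\mathbb P_k(\sigma\le\tau)\le C\lambda^2(1+\kappa)^6(\mathcal E+\Theta)$.

**Lemma 4.9.** Start a backward trajectory with clock $m$ at any fixed state. Let $\xi_t=\sum_{j=m-L}^{m-t-1}e_j(x_t,a_t)$. Let $N$ be the minimum of $\tau$, $L-1$, and the first $t$ with $\xi_0+\dots+\xi_t\ge LH$. There is an absolute constant $C_1$ such that, with probability at least $1-e^{-\lambda}$,

$$\Lambda_t(j)\le C_1\kappa\lambda^2\quad\text{for all }t\le N\text{ and }m-L\le j<m-t.$$

*Proof of Theorem 4.2(c).* Set $\Lambda^*=\log16+4\kappa\lambda+C_1\kappa\lambda^2$, and call a pair $(t,j)$ *tame* if $\Lambda_t(j)\le\Lambda^*$. For each $l\ge1$, changing measure to $\pi_{k-t-l}$ in each term gives

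$$
\sum_k\mathbb E_k\sum_{t\le\tau}e_{k-t-l}(x_t,a_t)\,\mathbf 1\{(t,k-t-l)\text{ is tame}\}\le e^{\Lambda^*}H\mathcal E. \tag{9}
$$

*A second stopping time.* On $\{\sigma\le\tau\}$, let $m=k-\sigma-1$. For $j\in[m-L,m]$, minimality of $\sigma$ gives $\Lambda_{\sigma-1}(j)\le\log16$. Hence $\Lambda_\sigma(j)\le\log16+4\kappa\lambda$.

On $\{\sigma<\tau\}$, the process from time $\sigma+1$ onward is a backward trajectory with clock $m$ and a fresh geometric lifetime. Let $N$ be as in Lemma 4.9 for that trajectory. Let $\sigma'$ be the first $t>\sigma$ such that either $t>\sigma+1+N$, or some pair $(t,j)$ with $m-L\le j<k-t$ is not tame. Put $\sigma'=\infty$ if $\sigma\ge\tau$. By construction, $(t,k-t-1)$ is tame whenever $t\le\tau$ and $t<\sigma'$.

The event $\sigma'\le\tau$ requires one of the following:

1. The conclusion of Lemma 4.9 fails.
2. $\tau\ge\sigma+1+L$.
3. The errors at tame pairs with $t\le\tau$ and lag in $\{1,\dots,L\}$ sum to at least $LH$.

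Given $\sigma<\tau$, each of the first two has probability at most $e^{-\lambda}$. Markov's inequality and (9), summed over the $L$ lags, control the third. Thus

$$
\sum_k\mathbb P_k(\sigma'\le\tau)\le2e^{-\lambda}\sum_k\mathbb P_k(\sigma\le\tau)+e^{\Lambda^*}\mathcal E. \tag{10}
$$

*The errors from $\sigma'$ onward.* By (4),

$$q_j=e_j-\Delta_j+\gamma P\big(\pi_jq_{j-1}-\mathrm{KL}(\pi_j\|\pi_{j-1})/\eta\big).$$

Unroll this identity, conditionally on $\tau\ge t$ and the trajectory up to $a_t$. The expectation of $\sum_{s=t}^\tau e_{k-s-1}(x_s,a_s)$ equals $q_{k-t-1}(x_t,a_t)$ plus the expected gap and divergence terms. The gaps contribute at most $2H$, by (2) and because $\Delta_0$ occurs at most once. The divergences contribute at most $H\cdot\eta H^2/8$. So the conditional expectation is at most $3(1+\kappa)H$.

*Conclusion.* Split $HZ_1=\sum_k\mathbb E_k\sum_{t\le\tau}e_{k-t-1}(x_t,a_t)$ at time $\sigma'$. By (9), (10) and Lemma 4.8,

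$$
Z_1\le4(1+\kappa)e^{\Lambda^*}\mathcal E+C\lambda^2e^{-\lambda}(1+\kappa)^7(\mathcal E+\Theta).
$$

Take $\lambda$ to be a sufficiently large absolute multiple of $\log(2+\kappa)$, so that the last coefficient is at most $1/2$. Since $\Theta=Z_1+\Gamma$ is finite, we obtain $\Theta\le C(1+\kappa)e^{\Lambda^*}\mathcal E+2\Gamma$. Lemma 4.7(ii) completes the proof. ∎

### 4.4 The Lower Bound

Let $H\ge2$ and $L_0=\lfloor H\rfloor$. The initial state has two actions. *Skip* leads to an absorbing sink. *Enter* leads through a corridor $y_1,\dots,y_{2L_0-1}$ and then to the sink. In all other states the two actions are identical.

Call $y_t$ *active* if $t\ge L_0$, and set $\phi=\sum_{t=L_0}^{2L_0-1}\gamma^t=H\gamma^{L_0}(1-\gamma^{L_0})$. Since $\gamma^{L_0}\in[1/4,3/4]$ and $L_0\ge2H/3$,

$$\phi\ge3H/16,\qquad \theta:=\eta\phi L_0\ge\kappa/8 .$$

Suppose that skipping pays $\delta$, that each active state pays $b_k$ in backup $k$, and that nothing else pays. Let $\bar b_k=\sum_{1\le i\le k}b_i$ and $\operatorname{sig}(z)=1/(1+e^{-z})$. Then $Q_{k+1}(x_0,\text{enter})=\sum_{t=L_0}^{2L_0-1}\gamma^tb_{k-t}$, where $b_i=0$ for $i\le0$. If $\pi_1$ is uniform, $\pi_k$ therefore enters with probability

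$$
p_k=\operatorname{sig}\Big(\eta\sum_{t=L_0}^{2L_0-1}\gamma^t\,\bar b_{k-1-t}-\eta\delta(k-1)\Big). \tag{11}
$$

Choose a large period $n$. Let the only true reward be $\delta=\phi L_0/n$, for skipping. Let the $b_k$ be errors, equal to $1$ in the last $L_0$ iterations of each period and $0$ otherwise. This defines a run with $e_k\le1$, in which

$$\langle\mu_k,\Delta\rangle=\delta p_k/H,\qquad \langle\mu_k,e_k\rangle=\phi b_kp_k/H.$$

For $k=in+s$ with $2L_0\le s\le n$, every partial sum in (11) equals $iL_0$. Hence $p_k=\operatorname{sig}(-\theta(s-1)/n)$, so the errors enter when the corridor is least likely to be visited. In every period, the ratio of regret to on-policy error is at least

$$
\frac{\frac1n\sum_{s=2L_0}^n\operatorname{sig}(-\theta(s-1)/n)}{\operatorname{sig}(-\theta(n-L_0)/n)}\ \xrightarrow[n\to\infty]{}\ \int_0^1\frac{\operatorname{sig}(-\theta y)}{\operatorname{sig}(-\theta)}\,dy\ \ge\int_0^1e^{\theta(1-y)/2}dy\ \ge\ e^{\theta/4}.
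$$

Here we used $(\log\operatorname{sig})'\ge1/2$ on $(-\infty,0]$ and Jensen's inequality. For any $\alpha<e^{\kappa/32}$, a large enough $n$ thus makes $R_K-\alpha\mathcal E_K$ grow linearly.

### 4.5 Putting Everything Together

Section 4.4 gives both lower bounds in Theorem 4.1. For $\kappa\le1/24$, Theorem 4.2(a) bounds both amplification factors by $(1+12\kappa)/(1-12\kappa)\le e^{C\kappa}$. For $\kappa>1/24$, the prefactors of $\mathcal E_K$ in parts (b) and (c) can be absorbed into the exponents. This proves Theorem 4.1. ∎

## 5 Applications

### 5.1 Linear Mixture MDPs

Online, RAVI-UCB plays $\pi_k$ for an epoch of geometric length with mean $H$, and then resets to $\rho$. Let $\mathfrak R_T$ be the expected sum, over $T$ steps, of the normalized suboptimality of the current policy. Let $T^+$ be the end of the epoch containing step $T$, and let $\mathrm{CB}_t$ be the bonus in force at step $t$.

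**Corollary 5.1.** Let $\eta=1/(36H^2)$ and let $\pi_1$ be uniform. With valid bonuses, for all $K$,

$$R_K\le4\sum_{k=1}^K\langle\mu_k,\mathrm{CB}_k\rangle+54H^2\log|\mathcal A|+6H .$$

If the bonuses are nonnegative, and valid with probability at least $1-1/T$, then

$$\mathfrak R_T\le4\,\mathbb E\sum_{t=1}^{T^+}\mathrm{CB}_t(x_t,a_t)+54H^3\log|\mathcal A|+7H^2 .$$

*Proof.* The first claim is Theorem 4.2(a) with $e_k\le2\mathrm{CB}_k$. For the second, let $K(T)\le T$ be the number of epochs. The event $\{k\le K(T)\}$, the policy $\pi_k$ and the bonus $\mathrm{CB}_k$ are determined before epoch $k$ starts. Hence $\mathfrak R_T\le H\,\mathbb ER_{K(T)}$, and the expected bonus sum equals $H\,\mathbb E\sum_{k\le K(T)}\langle\mu_k,\mathrm{CB}_k\rangle$. Failure of validity adds at most $H$. ∎

Consider a $d$-dimensional linear mixture MDP with norm bound $B$. Moulin and Neu (2023, Lemmas 5.4 and 5.5) construct bonuses that are valid with probability $1-1/T$ and have expected sum $\widetilde O(\sqrt{(d^2H^3+B^2dH)T})$, up to terms polylogarithmic in $T$. Corollary 5.1 replaces the remaining term $H^2\sqrt{T\log|\mathcal A|}$ of their regret bound by $H^3\log|\mathcal A|$. In the sample complexity, the term $H^4\log|\mathcal A|/\varepsilon^2$ becomes $H^3\log|\mathcal A|/\varepsilon$.

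### 5.2 Adversarial Rewards

Now let backup $k$ use an arbitrary reward $r_k\in[0,1]$, with $e_k=Q_{k+1}-r_k-\gamma PV_k\ge0$ and uniform $\pi_1$. Define $R_K^{\rm adv}=\max_\pi\sum_{k=1}^K\langle\mu^\pi-\mu_k,r_k\rangle$.

**Theorem 5.2.** If $\kappa\le1/8$, then

$$R_K^{\rm adv}\le(1+12\kappa)\mathcal E_K+\frac{\log|\mathcal A|}\eta+12\eta H^2K+4H .$$

Moreover, let $\gamma\ge1/2$, $K\ge6H$ and $A\ge2$. For every $\eta>0$, the worst-case regret of error-free runs over MDPs with at most $A$ actions is, up to absolute constants,

$$\min\{K,\ \eta^{-1}\log A+\eta H^2K\}.$$

*Proof.* Apply Lemma 4.5 with $v=0$, so that $u_k=r_k+e_k$ and $\sum_kU_k\le K+\mathcal E_K$. This gives the first claim. The upper bound in the second follows from it and the trivial bound $K$.

For the lower bound, first take one state and $A$ actions, of which one pays $1$ and the others $0$. While $\eta(k-1)\le\log A$, the best action has probability at most $2/3$. The regret is thus at least $\frac13\min\{K,\eta^{-1}\log A\}$.

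Next take the MDP of Section 4.4, with reward $\frac12+b_k$ at active states and $\frac12$ elsewhere. Then (11) holds with $\delta=0$. Let $b_k$ cycle through the values $\frac12,0,-\frac12,0$, for $L_0,2L_0,L_0,2L_0$ iterations respectively. By (11), $p_k=\frac12$ whenever $b_k>0$, and $p_k=\operatorname{sig}(\theta/2)$ whenever $b_k<0$. The regret against the uniform policy is therefore

$$\frac\phi H\sum_{k=1}^K\Big(\frac12-p_k\Big)b_k\ge cK\min\{1,\kappa\}.$$

The worse of the two examples gives the claim. ∎

For $K\ge H^2\log A$, the best step size thus gives regret of order exactly $H\sqrt{K\log A}$. This improves the earlier $H^{3/2}\sqrt{K\log A}$.

The optimization term in Corollary 5.1 is also optimal for this algorithm. By Theorem 4.1, keeping the amplification below an absolute constant forces $\eta=O(H^{-2})$. The one-state example then has regret $\Omega(H^2\log|\mathcal A|)$ for large $K$.

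## 6 Discussion

### 6.1 Results and Comparisons

The iteration (3) goes back to Azar, Gómez and Kappen (2012) and Geist, Scherrer and Pietquin (2019). Vieillard et al. (2020) prove a $1/k$ rate for it, up to a term that evaluates the average of all past errors under $\pi_k$ and $\pi^*$. Exploration arguments control $\langle\mu_j,e_j\rangle$, which does not by itself bound $\langle\mu_k,e_j\rangle$ for $k>j$. Theorem 4.2 needs only the former. We know of no earlier bound of this form with an optimization cost independent of $K$.

Moulin, Neu and Viano (2025) modify the algorithm to handle linear MDPs. Their optimization term is $\widetilde O(H^{5/4}\sqrt{dK\log|\mathcal A|})$ in our normalization. Hong et al. (2025) avoid fixed points by executing nonstationary policies, whereas such policies appear only in our proofs. Li and Tsuchiya (2026) sharpen the horizon dependence of policy optimization in finite-horizon adversarial MDPs, using regularized Q-functions defined by a full backward recursion.

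Several of our tools have precedents:

- Replaying policies in reverse order is an idea of Scherrer and Lesner (2012).
- Inequality (5) is a total-variance argument in the style of Azar, Munos and Kappen (2013). Kozuno et al. (2022) use both of these ideas for regularized value iteration with a generative model.
- Absorbing a variance term into the regret is standard for corrupted expert advice (Amir et al., 2020).
- With delayed feedback, one commonly keeps the learning rate below the inverse delay (Thune et al., 2019), and compares with a learner that has no delay (György and Joulani, 2021).

The last analogy explains $\kappa$: values of size $H$ arrive after a delay of about $H$. In an MDP, however, the delays are unbounded and the likelihood ratios multiply over arbitrarily many decisions. Sections 4.2 and 4.3 handle these two effects.

### 6.2 Limitations and Future Directions

For errors larger than one, a factor $\log^2(2+\kappa)$ separates our upper and lower exponents, and we have not determined whether it is needed. The lower bounds concern this algorithm, and Section 4.4 uses worst-case valid bonuses that change with $k$. Linear mixture bonuses also change with $k$, because they depend on $V_k$, but we do not show that least-squares estimates from random data produce the bad pattern.

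Corollary 5.1 improves only the planning term. Sharper statistical terms are known for extended value iteration with variance-aware confidence sets (Zhou, Gu and Szepesvári, 2021). Extending Theorem 4.2 to the changing transition kernels used by Moulin, Neu and Viano (2025) remains open.

## A Omitted Proofs

### A.1 Proof of Lemma 4.7

Apply (5) at $x_t$, with index $k-t-1$ and $p=\pi_{k-t}$. Multiply by $(1-\gamma)\gamma^t$, take $\mathbb E_k$, and sum over $t$. The first term on the right contributes at most $\gamma\,\mathbb E_kW_{k-\tau}^2(x_\tau)$. Move it to the left and sum over $k$. By (4) and Lemma 4.6,

$$
\sum_k\mathbb E_k\Big[\Big(\mathrm{Var}_{\pi_{k-\tau}}(q_{k-\tau-1})+\tfrac1HW_{k-\tau}^2\Big)(x_\tau)\Big]\le2H(Z_1+G+D_1/\eta)\le4H\Theta. \tag{12}
$$

If $\eta H\le1$, this gives $D_1\le4\eta^2H\Theta$. If $\eta H>1$, the same bound follows from $D_1\le\eta\Theta$. Reindexing, and then applying the chain rule to the laws of the stopped paths, we get

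$$
\sum_jh^2(\mathsf B_{j+1},\mathsf B_j)=\sum_kh^2(\mathbb P_k,\mathbb P_{k-1})\le HD_1\le4\kappa^2\Theta/H^2. \tag{13}
$$

**(i)** The laws $\mathsf B_j$ and $\mathsf P_j$ agree on paths of length zero. On longer paths, they are obtained from $\gamma\mathsf B_{j+1}$ and $\gamma\mathsf P_j$ by appending a transition and an action drawn from $\pi_j$. Therefore

$$h(\mathsf B_j,\mathsf P_j)=\sqrt\gamma\,h(\mathsf B_{j+1},\mathsf P_j)\le\sqrt\gamma\,\big(h(\mathsf B_{j+1},\mathsf B_j)+h(\mathsf B_j,\mathsf P_j)\big).$$

So $h(\mathsf B_j,\mathsf P_j)\le2H\,h(\mathsf B_{j+1},\mathsf B_j)$, and (13) gives the claim.

**(ii)** Let $F(\omega)=\sum_{t\le\tau}\Delta(x_t,a_t)$, so that $\langle\mathsf P_j,F\rangle=H\langle\mu_j,\Delta\rangle$. Expanding the square and using (2) gives $\langle\mathsf P_j,F^2\rangle\le2H\langle\mathsf P_j,F\rangle$. Since $\min\{F,2H\}\ge F-F^2/(8H)$, inequality (1) yields

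$$\tfrac34H\langle\mu_j,\Delta\rangle\le\langle\mathsf P_j,\min\{F,2H\}\rangle\le2\langle\mathsf B_j,F\rangle+4H\,h^2(\mathsf B_j,\mathsf P_j).$$

By reindexing, $\sum_{j\ge2}\langle\mathsf B_j,F\rangle\le HG\le H\Theta$. Sum over $j\ge2$, apply (i), and add $\langle\mu_1,\Delta\rangle\le1\le\Theta$.

**(iii)** If $\eta H>1/4$, then $H<4\kappa$. The triangle inequality, (i) and (13) bound the sum by $C\kappa^2\Theta\le C\kappa^4\Theta/H^2$.

If $\eta H\le1/4$, bound the last term of (7) by $S_k/4+4\kappa^2M_{k+1}/H$. Summing from $k=0$, where $M_0=0$, gives

$$\sum_kS_k\le8H\sum_kU_k+\frac{16\kappa^2}H\sum_kM_k .$$

By (ii), $\sum_kU_k\le\mathcal E+H+C(1+\kappa)^2\Theta$. By (1), (12) and (i), $\sum_kM_k\le C(1+\kappa)^2H^2\Theta$. As $H\le\Theta$, we obtain $\sum_kS_k\le CH(1+\kappa)^4(\mathcal E+\Theta)$. The first claim of Lemma 4.4 finishes the proof. ∎

### A.2 Proof of Lemma 4.8

Condition on $\sigma\le\tau$ and on the trajectory up to $a_\sigma$. Let $j$ be the smallest index witnessing the deviation. The ratio $e^{\Lambda_\sigma(j)-\Lambda_\tau(j)}$ has conditional mean one, so it is below $4$ with probability at least $3/4$. Also, $\tau-\sigma<L$ with probability at least $3/4$.

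With conditional probability at least $1/2$ both events occur. In that case, writing $m=k-\tau$, we have $|j-m|\le3L$ and $\mathsf P_j(\omega)<\mathsf B_m(\omega)/4$. Every pair $(m,\omega)$ admitting such a $j$ satisfies, at $\omega$,

$$
\mathsf B_m\le4\big(\sqrt{\mathsf B_m}-\sqrt{\mathsf P_j}\big)^2\le8\big(\sqrt{\mathsf B_m}-\sqrt{\mathsf P_m}\big)^2+24L\sum_{|i-m|\le3L}\big(\sqrt{\mathsf P_{i+1}}-\sqrt{\mathsf P_i}\big)^2 .
$$

Summing over these pairs gives

$$\tfrac12\sum_k\mathbb P_k(\sigma\le\tau)\le8\sum_mh^2(\mathsf B_m,\mathsf P_m)+CL^2\sum_ih^2(\mathsf P_i,\mathsf P_{i+1}).$$

Apply Lemma 4.7 and $L\le2\lambda H$. ∎

### A.3 Proof of Lemma 4.9

Let $J=\eta HL\le2\kappa\lambda$. Let $\mathcal G_t$ be generated by $x_0,a_0,\dots,x_t$ and $\min\{\tau,t\}$, so that $\{t\le N\}\in\mathcal G_t$. We write $\Lambda_t(j)$ as a martingale plus a term bounded above, and then chain over $j$.

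**Decomposition.** For $j\in[m-L,m]$, with empty sums equal to zero, define

$$
g_t(j)=\eta\,\mathbf 1\{\tau\ge t\}\sum_{i=j+1}^{m-t}W_i(x_t),\qquad \zeta_t(j)=\eta\Big(\gamma PW_j+\sum_{i=j}^{m-t-1}u_i\Big)(x_t,a_t).
$$

Within this proof, redefine $\ell_t(j)=\zeta_t(j)=0$ when $j\ge m-t$. Summing the identity $\log(\pi_{i+1}/\pi_i)=\eta(u_i+\gamma PW_i-W_{i+1})$ over $i$ shows that, for $t\le N$,

$$
\ell_t(j)=\zeta_t(j)+\mathbb E[g_{t+1}(j)\mid\mathcal G_t,a_t]-g_t(j). \tag{14}
$$

We have $|g_t(j)|\le J$ and $\zeta_t(j)\le\eta(H+\xi_t)$. Since $\xi_t\le LH$, the definition of $N$ gives $\sum_{t\le N}\eta(H+\xi_t)\le3J$. Set

$$z_t(j)=\mathbf 1\{t\le N\}\big(g_{t+1}(j)-\mathbb E[g_{t+1}(j)\mid\mathcal G_t,a_t]\big).$$

For the pairs $(t,j)$ in the lemma, (14) then gives

$$
\Lambda_t(j)\le5J+\Big|\sum_{i\le t}z_i(j)\Big|. \tag{15}
$$

**Conditional variances.** Let $d_t(j)=\mathbb E[\ell_t(j)\mid\mathcal G_t]$. This is a KL divergence or zero, so it is nonnegative. For every $s$,

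$$
\mathbb E\Big[\sum_{s\le t\le N}d_t(j)\,\Big|\,\mathcal G_s\Big]\le5J,\qquad \mathbb E\Big[\sum_{s\le t\le N}|\zeta_t(j)|\,\Big|\,\mathcal G_s\Big]\le5J. \tag{16}
$$

The first bound follows by telescoping (14). The second follows from (2) and $|\zeta_t(j)|\le\eta(2H+\xi_t+L\Delta(x_t,a_t))$, where the extra $H$ accounts for $\Delta_0$.

Fix $j\ne j'$, and put $y_t=g_t(j)-g_t(j')$ and $z_t=z_t(j)-z_t(j')$. Then $y_t$ is $\mathcal G_t$-measurable, and $|y_t|\le b:=\eta H|j-j'|\le J$. On $\{t\le N\}$, (14) gives $\mathbb E[y_{t+1}\mid\mathcal G_t,a_t]=y_t+f_t$, where $f_t=\ell_t(j)-\ell_t(j')-\zeta_t(j)+\zeta_t(j')$. Hence, on this event,

$$
\mathbb E[z_t^2\mid\mathcal G_t]\le\mathbb E[y_{t+1}^2\mid\mathcal G_t]-y_t^2+2b\,\big|\mathbb E[f_t\mid\mathcal G_t]\big| .
$$

Summing and applying (16), we obtain for every $s$

$$\mathbb E\Big[\sum_{t\ge s}z_t^2\,\Big|\,\mathcal G_s\Big]\le b^2+40bJ\le\chi^2,\qquad\text{where }\chi=7\sqrt{bJ}.$$

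**Tails.** We use the standard John–Nirenberg argument. By Kolmogorov's inequality, after any stopping time the partial sums of $z_t$ move by $2\chi$ with conditional probability at most $1/4$. The overshoot is at most $|z_t|\le2b\le\chi$. Iterating gives, for every integer $n\ge1$,

$$
\mathbb P\Big(\max_t\Big|\sum_{i\le t}z_i\Big|>3n\chi\Big)\le4^{-n}. \tag{17}
$$

**Chaining.** Let $2^p\le L<2^{p+1}$. The binary expansion of $m-j$ joins $m$ to $j$ using at most one link of each length $2^{p-s}$, for $s=0,\dots,p$. At level $s$ there are at most $2^s$ possible links, each with $\chi\le7J2^{-s/2}$.

Apply (17) to every link, with $n=s+\lceil\lambda\rceil$. The total failure probability is at most $\sum_s2^s4^{-s-\lambda}\le2\cdot4^{-\lambda}\le e^{-\lambda}$, because $\lambda\ge2$. Outside this event, since $z_t(m)=0$, all $t$ and $j$ satisfy

$$\Big|\sum_{i\le t}z_i(j)\Big|\le21J\sum_{s\ge0}2^{-s/2}(s+\lceil\lambda\rceil)\le CJ\lambda .$$

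Together with (15) and $J\le2\kappa\lambda$, this proves the lemma. ∎
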